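# Generalized Jensen-Shannon Loss under Arbitrary Label Noise: Optimal Risk Bounds and the Exact Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Englesson and Azizpour bounded the effect of symmetric label noise on the generalized Jensen-Shannon (GJS) loss. Their bound grows with the number of distributions $M$ and diverges like $1/\pi_1$ as the label weight $\pi_1$ tends to zero. They left open whether the consistency term of GJS is provably robust. We first find the optimal form of their theorem for every bounded loss. For GJS, the true worst case is $(2\eta+o(1))\log(1/\pi_1)$ at noise rate $\eta$. We then allow the noise to depend arbitrarily on the input, asking only that the correct label leads by a margin $\Delta$ on average over each class. If the augmentations preserve classes and have spectral gap $\gamma$ within them, the worst-case clean error of the unrestricted GJS minimizer is
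$$\exp\Big(-\frac{1+o(1)}{\pi_1}\cdot\frac{M-2}{M-1}\cdot4\sqrt\gamma\,\operatorname{artanh}(\sqrt\gamma)\cdot\log(1+\Delta)\Big).$$
In the same setting, the usual single-prediction losses, including MAE, have worst-case error bounded away from zero.

## 1 Introduction

A loss is robust to label noise if minimizing it on noisy labels gives a good classifier for clean labels. The standard guarantees compare the two risks one input at a time [1–5], so they need the correct label to be the most likely one at every input. The GJS loss of Englesson and Azizpour [1] also couples the predictions on different augmentations of an input. Their experiments attribute its advantage to this consistency term, whereas their Theorem 1 counts the term as a cost. They name the missing proof of its robustness as their main limitation. Our analysis starts from two observations.

Observation I: *The consistency term cancels in the difference between the clean and noisy risks.*

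Observation II: *Whatever the labels, a negative log-probability predicted by the GJS minimizer exceeds its average over neighboring augmentations by at most $O(\pi_1)$.*

The contributions are as follows.

- Under the hypotheses of [1, Theorem 1], we determine the exact worst-case excess risk of every bounded loss (Theorem 1). For GJS we obtain a bound that is independent of $M$, and we lower the order $1/\pi_1$ to the optimal $\log(1/\pi_1)$ (Proposition 1).
- Under a spectral gap assumption, we prove that the consistency term makes GJS robust to arbitrary instance-dependent noise, even if whole regions are always mislabeled (Theorem 2).
- We prove that the resulting error exponent is exact for every $M\ge3$, every gap, and every confusion matrix with margin $0<\Delta<1$ (Theorem 3).

## 2 Noise Robustness of the GJS Loss

We recall the loss and its known guarantee, give our definitions, and then treat symmetric and arbitrary noise in turn. The proofs are in Appendix A.

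### 2.1 Background & Motivation

**Supervised Classification.** An input $x$ has a true label $y\in\{1,\dots,K\}$ and a noisy label $\tilde y$. A classifier $f$ maps inputs to probability vectors, and $e^{(k)}$ is the $k$th one-hot vector. Given $x$, the $m=M-1$ *views* $v_1,\dots,v_m$ are drawn from an augmentation distribution $\mathcal A(x)$, independently of each other and of the labels. The clean and noisy risks are
$$R(f)=\mathbb E\,\mathcal L(e^{(y)},f(v_1),\dots,f(v_m)),\qquad R^\eta(f)=\mathbb E\,\mathcal L(e^{(\tilde y)},f(v_1),\dots,f(v_m)).$$
Their minimizers over a class $\mathcal F$ are denoted by $f^*$ and $f^*_\eta$.

**The GJS Loss.** Write $\pi=\pi_1\in(0,1)$ and
$$q=1-\pi,\qquad \tau=\log(1/q),\qquad a=\pi/q=e^\tau-1,\qquad Z=q\tau .$$
With $\bar f=\frac1m\sum_jf(v_j)$ and Shannon entropy $H$, the loss for label $k$ is
$$\mathcal L_{\rm GJS}=\frac1Z\Big[H(\pi e^{(k)}+q\bar f)-\frac qm\sum_jH(f(v_j))\Big]=\ell(\bar f_k)+\frac1\tau\Big[H(\bar f)-\frac1m\sum_jH(f(v_j))\Big],\tag{1}$$
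where $\ell(t)=\frac1\tau\int_t^1\log(1+a/s)\,ds$. This is the decomposition into a JS term and a consistency term from [1, Proposition 2]. The function $\ell$ is convex and decreasing, and $\ell(t)\le-\log t$. As $\pi\to0$, we have $\ell(0)=\log(1/\pi)+O(1)$, and $\ell\to-\log$ locally uniformly on $(0,1]$.

**The Known Bound.** Symmetric noise moves a label to each other class with probability $\eta/(K-1)$, where $\eta<(K-1)/K$. If the sum of the loss over the $K$ labels always lies in $[B_L,B_U]$, then [1, Theorem 1] gives
$$R(f^*_\eta)-R(f^*)\le\frac{\eta(B_U-B_L)}{K-1-\eta K},\qquad R^\eta(f^*)-R^\eta(f^*_\eta)\le\frac{\eta(B_U-B_L)}{K-1}.\tag{2}$$

**Motivation.** For $3\le M\le K+1$, equation (1) shows that the constants of [1, Proposition 3] satisfy $B_U-B_L\ge K\log(M-1)/\tau$. Thus (2) is weakest exactly when the consistency term has the most weight. Proposition 4 of [1] avoids this only by assuming that $f^*$ is at least as consistent as $f^*_\eta$.

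### 2.2 Definitions

**Arbitrary Noise.** The law of $\tilde y$ given $(x,y)$ may be anything. We record only its confusion matrix and margin,
$$W_{yk}=\Pr(\tilde y=k\mid y),\qquad \Delta=\min_{y}\min_{k\ne y}\,(W_{yy}-W_{yk}).$$
For symmetric noise, $\Delta=1-\eta K/(K-1)$, so $\Delta>0$ is precisely the condition on $\eta$ in (2).

**Assumption A($\gamma$).** Let $0<\gamma<1$. The input space is finite, the sets $V_y$ of possible views of the different classes are disjoint, and for every class $y$ and every $u:V_y\to\mathbb R$,
$$\mathbb E\big[\operatorname{Var}(u(v_1)\mid x)\,\big|\,y\big]\ \ge\ \gamma\operatorname{Var}(u(v_1)\mid y).$$
Equivalently, the augmentation graph [10] of each class has spectral gap at least $\gamma$. None of our bounds depends on the size of the input space.

**Error and Exponent.** The clean error is $\operatorname{err}(f)=\Pr\big(f_y(v_1)\le\max_{k\ne y}f_k(v_1)\big)$. For $M\ge3$ and $0\le s<1$, put
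$$\kappa=\frac{M-1}{M-2}\,\tau,\qquad G(s)=4\sqrt s\,\operatorname{artanh}\sqrt s=4\sum_{n\ge1}\frac{s^n}{2n-1}.$$
The function $G$ is convex and strictly increasing.

### 2.3 The Optimal Bound under Symmetric Noise

This subsection does not use A($\gamma$). Let $\Lambda\subset\mathbb R^K$ be the set of vectors $\lambda$ with $\lambda_k=\mathbb E[\mathcal L(e^{(k)},f(v_1),\dots,f(v_m))\mid x]$, over all $x$, $\mathcal A$ and $f$. Put $\lambda^\eta_y=\Delta\lambda_y+\frac\eta{K-1}\sum_k\lambda_k$ and
$$\Omega(t)=\max_y\sup_{\lambda,\lambda'\in\Lambda}\big[(\lambda_y-\lambda'_y)-t(\lambda^\eta_y-\lambda'^{\,\eta}_y)\big].$$

**Theorem 1.** *Let $\mathcal L$ be bounded and let the noise be symmetric with $\eta<(K-1)/K$. For every $t\ge0$,*
$$\big[R(f^*_\eta)-R(f^*)\big]+t\big[R^\eta(f^*)-R^\eta(f^*_\eta)\big]\le\Omega(t).$$
*The supremum of $R(f^*_\eta)-R(f^*)$ over all distributions, augmentations and classes $\mathcal F$ equals $\inf_{t\ge0}\Omega(t)$.*

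Both brackets are nonnegative, and $t=1/\Delta$ recovers both parts of (2). Observation I suggests taking $t=1$ instead.

**Proposition 1.** *For GJS and every $M\ge2$,*
$$\Omega(1)=\eta\Big(2\ell(0)-\ell\big(\tfrac1{K-1}\big)\Big).$$
*For fixed $M\ge3$, $K$ and $0<\eta<(K-1)/K$, the supremum in Theorem 1 is $(2\eta+o(1))\log(1/\pi)$ as $\pi\to0$.*

This bound needs no assumption on the consistency of the minimizers. Unlike the first bound in (2), it also stays bounded as $\eta\to(K-1)/K$.

### 2.4 Robustness to Arbitrary Noise

If the augmentation is the identity, the consistency term is zero. Any proof that the term helps must therefore assume something about $\mathcal A$, and we assume A($\gamma$). From now on, $f^*$ and $f^*_\eta$ are minimizers over *all* classifiers, so nothing but the loss prevents memorization. The following is our main result.

**Theorem 2.** *Use GJS with $M\ge3$. Assume A($\gamma$) and let the noise be arbitrary with $\Delta>0$. If $0<\varepsilon<1$ and $\kappa\le\gamma\varepsilon^5/(2K^2)$, then every classifier $f$ satisfies*
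$$\operatorname{err}(f)\le\frac{184K^2}{\gamma\varepsilon^4}\exp\Big(-\frac{G((1-\varepsilon)\gamma)\,\big(\log(1+\Delta)-6\varepsilon\big)}{\kappa}\Big)+\frac{360K^4}{\varepsilon^5}\big(R^\eta(f)-R^\eta(f^*_\eta)\big).$$

The last term vanishes at $f^*_\eta$. It covers restricted function classes and inexact optimization, with a coefficient that does not depend on $\pi$.

Let $\operatorname{Err}(\pi)$ be the supremum of $\operatorname{err}(f^*_\eta)$ over all problems that satisfy A($\gamma$) and have confusion matrix $W$, and over their GJS minimizers.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and any $W$ with $0<\Delta<1$.*

*(a) For every $M\ge3$,*
$$\lim_{\pi\to0}\ \pi\log\frac1{\operatorname{Err}(\pi)}=\frac{M-2}{M-1}\,G(\gamma)\log(1+\Delta).$$

*(b) There are a constant $c_0>0$ and one such problem with the following property. For every single-prediction loss such that all minimizers of $\mathcal L(e^{(k)},\cdot)$ rank $k$ first, every noisy risk minimizer has error at least $c_0$.*

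Part (b) covers CE, MAE, generalized CE, JS with any $\pi$, and the asymmetric and variation-bounded losses of [4, 5]. The decay in (a) is therefore due to the consistency term.

In this setting, the excess risk in (2) does not diverge at all.

**Proposition 2.** *Fix $\gamma$, $W$ and $M\ge3$. As $\pi\to0$, the GJS excess risk $R(f^*_\eta)-R(f^*)$ tends to $\mathbb E\log(1/W_{yy})$, uniformly over the problems above.*

The constants in Theorem 2 are conservative. For small noise rates there is a simpler bound that does not involve $K$.

**Proposition 3.** *Use GJS with $M\ge3$. Assume A($\gamma$), $W_{yy}\ge1-\eta>\frac12$ for all $y$, and $c:=\kappa/\gamma\le\log2$. Then*
$$\operatorname{err}(f^*_\eta)\le\frac{e\bar\mu}{c}\exp\Big(-\frac{\log2-\bar\mu}{c}\Big),\qquad\bar\mu=\frac\eta{1-\eta}\big(\sqrt c+\sqrt{1+c}\big)^2 .$$

## 3 Related Works

*Robust losses.* Ghosh et al. [2] proved robustness when $B_L=B_U$. Zhang and Sabuncu [3] bounded the excess risk of generalized CE, and [1] extended their argument to (2). Later, Zhou et al. [4] proved exact robustness of asymmetric losses, and Wang et al. [5] gave bounds of the form (2) in terms of a variation ratio. Both allow instance-dependent noise, but only if the clean label dominates at every input. Theorem 2 needs dominance only on average over a class, and Theorem 3(b) shows that their losses fail under this weaker condition. Further constructions of robust losses appear in [6, 7]. Some additional structure is unavoidable here, in view of the minimax lower bounds of Zhu et al. [8].

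*Consistency regularization.* The closest earlier idea is due to Wei et al. [9]. They showed that expansion within classes and separation between classes let a consistency penalty correct pseudolabels, and even recover the classes without labels. Their objectives use a worst-case 0–1 penalty over neighborhoods. We analyze the GJS loss itself and find its exact rate. The spectral formulation follows HaoChen et al. [10]. Zheng and Teng [11] give optimization and generalization bounds for augmentation under label noise, in which augmentation enters as a bias term.

*Techniques.* The geometric-mean equation (3) below is of Blahut–Arimoto type, and an analogue appears in the information regularization of Corduneanu and Jaakkola [12]. Deriving exponential tails from a spectral gap goes back to [13, 14], and the truncation behind Proposition 3 is in the style of Stampacchia [15]. Lemma 3 belongs to the family of sharp inequalities between symmetric divergences studied in [16, 17], and we claim no novelty for it.

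## 4 Towards a Better Understanding of the Bounds

**How many distributions are needed?** The exponent is proportional to $(M-2)/(M-1)$. This factor is zero for JS and already reaches half of its limit at $M=3$. This agrees qualitatively with [1, Section 4.3], where going from $M=2$ to $M=3$ helped at all noise rates and GJS did not overfit at small $\pi$.

**How small must $\pi$ be?** Take $M=3$, $\gamma=\frac12$ and $\pi=0.01$, and let an adversary relabel any 20% of each class. Proposition 3 gives a clean error below 1% for every $K$.

**What if augmentations sometimes cross classes?** Suppose that training uses $\mathcal A'$, where $\mathbb E_x\operatorname{TV}(\mathcal A'(x),\mathcal A(x))\le\delta$ and $\mathcal A$ satisfies A($\gamma$). The loss lies in $[0,(\log M)/Z]$, so a minimizer for $\mathcal A'$ has excess noisy risk at most $2m\delta(\log M)/Z$ under $\mathcal A$. Apply Theorem 2 with $\varepsilon=\frac1{12}\log(1+\Delta)$ and with $\pi$ a small multiple of $1/\log(1/\delta)$. The error is then $O(\delta\log(1/\delta))$ as $\delta\to0$, with no additive term in the noise rate.

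## 5 Limitations & Future Directions

Theorem 1 and Proposition 1 improve (2) under its own hypotheses. The other results need A($\gamma$) and measure error on augmented views. They apply to an empirical distribution with its realized labels, but a spectral gap on a finite sample is a strong requirement [9]. We do not analyze generalization or training dynamics, and so we do not explain the drop in accuracy that [1] observed for $M>3$ at high noise rates.

## 6 Final Remarks

Under symmetric noise, the worst-case excess risk of GJS is logarithmic in $1/\pi_1$. When augmentations connect each class, its consistency term corrects noise that defeats the usual single-prediction losses, at an exponential rate that we determined exactly. Under A($\gamma$), this answers the question left open in [1].

## References

[1] E. Englesson, H. Azizpour. Generalized Jensen-Shannon divergence loss for learning with noisy labels. NeurIPS, 2021.

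[2] A. Ghosh, H. Kumar, P. S. Sastry. Robust loss functions under label noise for deep neural networks. AAAI, 2017.

[3] Z. Zhang, M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. NeurIPS, 2018.

[4] X. Zhou, X. Liu, J. Jiang, X. Gao, X. Ji. Asymmetric loss functions for learning with noisy labels. ICML, 2021.

[5] J. Wang, X. Zhou, X. Liu, G. Hu, D. Zhai, J. Jiang, H. Li. Variation-bounded loss for noise-tolerant learning. arXiv:2511.12143.

[6] A. Lemire Paquin, B. Chaib-Draa, P. Giguère. Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels. arXiv:2605.20347.

[7] P. Hu, J. Ma. Robust losses from univariate base functions for noisy-label learning. arXiv:2607.16768.

[8] Y. Zhu, J. Zhang, A. Gangrade, C. Scott. Label noise: ignorance is bliss. NeurIPS, 2024.

[9] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR, 2021.

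[10] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[11] H. Zheng, F. Teng. Understanding data augmentation under label noise. arXiv:2610.27701.

[12] A. Corduneanu, T. Jaakkola. Distributed information regularization on graphs. NeurIPS, 2004.

[13] M. Gromov, V. Milman. A topological application of the isoperimetric inequality. Amer. J. Math., 1983.

[14] S. Aida, D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. Math. Res. Lett., 1994.

[15] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. Ann. Inst. Fourier, 1965.

[16] I. Sason. Tight bounds for symmetric divergence measures and a refined bound for lossless source coding. arXiv:1403.7164.

[17] T. Nishiyama. On relations between tight bounds for symmetric $f$-divergences and binary divergences. arXiv:2210.09571.

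## A Proofs

### A.1 Symmetric Noise

**Proof of Theorem 1.** The left side of the inequality is $(R-tR^\eta)(f^*_\eta)-(R-tR^\eta)(f^*)$. Conditioning on $(x,y)$ bounds it by $\Omega(t)$. In particular, the worst case is at most $\inf_t\Omega(t)$.

Let $\mathcal C\subset\mathbb R^2$ be the convex hull of the points $(\lambda_y-\lambda'_y,\lambda^\eta_y-\lambda'^{\,\eta}_y)$. It is bounded and symmetric about zero, and $\Omega(t)=\sup_{z\in\mathcal C}(z_1-tz_2)$.

Every $z\in\mathcal C$ equals $(R(g)-R(f),R^\eta(g)-R^\eta(f))$ in some problem. To see this, use one input for each term of the convex combination. Give it private views drawn from the product of the two view distributions that realize $\lambda$ and $\lambda'$. Let $g$ read the first component and $f$ the second.

Suppose that some point of $\mathcal C$ has $z_2<0$. This is Slater's condition, so Lagrange duality gives
$$\inf_{t\ge0}\Omega(t)=\sup\{z_1:z\in\mathcal C,\ z_2\le0\}.$$
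By convexity, the supremum is approached by points with $z_2<0$. For such a point, $g$ is the unique noisy minimizer in $\mathcal F=\{f,g\}$, and its excess clean risk is $\max(z_1,0)$.

If there is no such point, symmetry gives $z_2=0$ on $\mathcal C$. The map $\lambda\mapsto\lambda^\eta$ is invertible, so $\Lambda$ is a single point and $\Omega=0$. ∎

**Proof of Proposition 1.** The consistency term in (1) does not depend on the label, so
$$\lambda_y-\lambda^\eta_y=\eta\,\mathbb E\Big[\ell(\bar f_y)-\frac1{K-1}\sum_{k\ne y}\ell(\bar f_k)\,\Big|\,x\Big].$$
The integrand is at least $-\ell(0)$, with equality for $f\equiv e^{(y)}$. By convexity and monotonicity it is at most $\ell(0)-\ell(\frac1{K-1})$, with equality when $f$ is uniform on the wrong classes. This gives $\Omega(1)$.

These two predictors give a point $z\in\mathcal C$ with $z_1-z_2=\Omega(1)$ and $|z_2|\le\ell(0)$. Next, compare a predictor that outputs $e^{(1)}$ and $e^{(2)}$ on two equally likely views with a constant predictor. For $M\ge3$, equation (1) gives a point $z'\in\mathcal C$ with $z'_2\ge C/\tau-\ell(0)$, where $C=C(M)>0$.

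Mix $z$ with $z'$ or $-z'$ so that the second coordinate vanishes. The weight needed on $\pm z'$ is $\delta=O(\pi\log(1/\pi))$. Since $|z'_1-z'_2|\le\Omega(1)$, the first coordinate of the mixture is at least $(1-2\delta)\Omega(1)$. Hence $(1-2\delta)\Omega(1)\le\inf_t\Omega(t)\le\Omega(1)$. Finally, $\Omega(1)=2\eta\log(1/\pi)+O(1)$. ∎

### A.2 The GJS Minimizer

Assume A($\gamma$) and $m\ge2$. The sets $V_y$ are disjoint, so the noisy risk is minimized class by class. Fix $y$ and condition on it throughout.

Let $\nu$ be the law of $v_1$, and put $w_k=W_{yk}$, $1_k=\mathbf 1\{\tilde y=k\}$ and $c=\kappa/\gamma$. Note that $\tau\le\kappa\le c$. Define $Pu(v)=\mathbb E[u(v_2)\mid v_1=v]$. Conditional independence of the views gives $\mathbb E[u\,(g-Pg)]=\mathbb E\operatorname{Cov}(u,g\mid x)$. In particular,
$$\mathcal E(u):=\mathbb E[u\,(u-Pu)]=\tfrac12\mathbb E(u(v_1)-u(v_2))^2\ge\gamma\operatorname{Var}u .$$

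Let $F$ be $Z$ times the noisy risk on this class, and let $p$ be any minimizer of $F$. One exists by compactness. Write $\bar p=\frac1m\sum_jp(v_j)$ and $r=\pi e^{(\tilde y)}+q\bar p$.

**Lemma 1.** *Each $p_k$ is either identically zero or everywhere positive on $V_y$. The set $S$ of positive coordinates contains every $k$ with $w_k>0$. There is a function $N:V_y\to(0,1]$ such that*
$$\log p_k(v)=\mathbb E[\log r_k\mid v_1=v]-\log N(v)\qquad(k\in S).\tag{3}$$

*Proof.* Let $n_0$ be the number of indices $j$ with $p_k(v_j)=0$. Expanding the entropies in (1) gives, as $\delta\downarrow0$,
$$F\big((1-\delta)p+\delta e^{(k)}\big)-F(p)=q\,\delta\log(1/\delta)\;\mathbb E\big[\mathbf 1\{r_k=0\}-n_0/m\big]+O(\delta).$$
The integrand is nonpositive, because $r_k=0$ forces $n_0=m$. By minimality it vanishes almost surely. Thus $p_k(v_1)=0$ implies $r_k=0$, and hence $p_k(v_2)=0$ and $\tilde y\ne k$. It follows that $\mathcal E(\mathbf 1\{p_k=0\})=0$. So this indicator is constant, and it is zero if $w_k>0$.

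For any classifier $f$,
$$F(f)\le\pi\,\mathbb E[-\log r_{\tilde y}]+q\,\mathbb E\,D_{\rm KL}(f(v_1)\|r),$$
because the mixture is the center that minimizes a weighted sum of KL divergences. Equality holds at $f=p$. Therefore $p$ minimizes the right side with $r$ held fixed. By Gibbs' inequality, this gives (3) with $N(v)=\sum_{k\in S}\exp\mathbb E[\log r_k\mid v_1=v]$. Jensen's inequality gives $N\le1$. ∎

**Lemma 2.** *Suppose that $w_k>0$. Put $h=-\log p_k$ and $\mu=\mathbb Eh$. Then $g-Pg\le\kappa$ for $g=h$ and for every truncation $g=(h-t)_+$. Moreover,*
$$\operatorname{Var}h\le c\mu,\qquad \mu\le\log\frac1{w_k}+c\,\frac{1-w_k}{w_k}+\sqrt{c\mu\,\frac{1-w_k}{w_k}}.\tag{4}$$

*Proof.* Let $\bar h=\frac1m\sum_jh(v_j)$. By the AM–GM inequality, $r_k\ge\pi1_k+qe^{-\bar h}$. Together with (3) and $N\le1$, this yields
$$h(v)\le\tau+\mathbb E[\bar h\mid v_1=v]-\mathbb E\big[1_k\log(1+ae^{\bar h})\mid v_1=v\big].\tag{5}$$
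We have $\mathbb E[\bar h\mid v_1]=\frac1mh+\frac{m-1}mPh$. Dropping the last term of (5) therefore gives $h-Ph\le\kappa$.

For $g=(h-t)_+$, we have $g\le Pg$ where $h\le t$, and $g\le\kappa+P(h-t)\le\kappa+Pg$ elsewhere. Also, $h\ge0$ implies $\gamma\operatorname{Var}h\le\mathcal E(h)\le\kappa\mu$.

Averaging (5) gives $\mathbb E[1_k\log(1+ae^{\bar h})]\le\tau$. Let $\mu'=\mathbb E[h(v_1)\mid\tilde y=k]$. Jensen's inequality gives $w_k\log(1+ae^{\mu'})\le\tau$, so
$$e^{\mu'}\le\frac{e^{\tau/w_k}-1}{e^\tau-1}=e^{\tau(1-w_k)/w_k}\,\frac{1-e^{-\tau/w_k}}{1-e^{-\tau}}\le\frac{e^{\tau(1-w_k)/w_k}}{w_k}.$$
Finally,
$$|\mu-\mu'|=\frac{|\operatorname{Cov}(h(v_1),1_k)|}{w_k}\le\sqrt{\operatorname{Var}(h)\,\frac{1-w_k}{w_k}}.$$
Combining these bounds with $\tau\le c$ proves (4). ∎

### A.3 Exponential Tails

**Lemma 3.** *For positive probability vectors $Q,Q'$ with $B=\sum_i\sqrt{Q_iQ'_i}$,*
$$D_{\rm KL}(Q\|Q')+D_{\rm KL}(Q'\|Q)\ge G(1-B^2).$$

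*Proof.* Write $Q_i=(1+\tanh s_i)\bar Q_i$ and $Q'_i=(1-\tanh s_i)\bar Q_i$, where $\bar Q=(Q+Q')/2$. Then $B=\mathbb E_{\bar Q}\operatorname{sech}s$. The left side equals $\mathbb E_{\bar Q}[4s\tanh s]=\mathbb E_{\bar Q}\Psi(\operatorname{sech}s)$, where $\Psi(b)=G(1-b^2)$.

For $s>0$ we have $\Psi'(\operatorname{sech}s)=-4(\cosh s+s/\sinh s)$. The bracket has derivative $\cosh s\,(\sinh s\cosh s-s)/\sinh^2s>0$, and $\operatorname{sech}$ is decreasing. So $\Psi$ is convex, and Jensen's inequality applies. ∎

**Lemma 4.** *Let $0<\varepsilon<1$, $c\le w_k^2\varepsilon^3/2$ and $\theta=G((1-\varepsilon)\gamma)/\kappa$. Then $\mu\le\log(1/w_k)+2\varepsilon$, and for every $s$,*
$$\nu(p_k\le w_ke^{-s})\le\frac4\varepsilon\,e^{-\theta(s-4\varepsilon)}.$$

*Proof.* Insert $\sqrt{c\mu/w_k}\le\mu/2+c/(2w_k)$ and $c/w_k\le\frac12$ into (4). This gives $\mu\le2\log(1/w_k)+\frac32\le2/w_k$. Hence $\operatorname{Var}h\le c\mu/w_k\le\varepsilon^3$, and (4) now gives $\mu\le\log(1/w_k)+2\varepsilon$.

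Put $g=(h-\log(1/w_k)-4\varepsilon)_+$ and $u=e^{\theta g/2}$. By Chebyshev's inequality, $\nu(g>0)\le\varepsilon/4$.

For each $x$, apply Lemma 3 to $Q=\mathcal A(x)$ and $Q'\propto u^2Q$ on the support of $Q$. It reads
$$\frac{\theta\operatorname{Cov}(u^2,g\mid x)}{\mathbb E[u^2\mid x]}\ge G\Big(\frac{\operatorname{Var}(u\mid x)}{\mathbb E[u^2\mid x]}\Big).$$
Average over $x$ with weights $\mathbb E[u^2\mid x]/\mathbb Eu^2$. Lemma 2, the convexity of $G$ and A($\gamma$) give
$$G((1-\varepsilon)\gamma)=\theta\kappa\ge\frac{\theta\,\mathbb E[u^2(g-Pg)]}{\mathbb Eu^2}\ge G\Big(\frac{\mathcal E(u)}{\mathbb Eu^2}\Big)\ge G\Big(\frac{\gamma\operatorname{Var}u}{\mathbb Eu^2}\Big).$$
Thus $\operatorname{Var}u\le(1-\varepsilon)\mathbb Eu^2$, that is, $\mathbb Eu\ge\sqrt\varepsilon\,\|u\|_2$.

On the other hand, $u=1$ where $g=0$, so Cauchy–Schwarz gives $\mathbb Eu\le1+\frac12\sqrt\varepsilon\,\|u\|_2$. Therefore $\mathbb Ee^{\theta g}=\|u\|_2^2\le4/\varepsilon$. Markov's inequality proves the claim for $s>4\varepsilon$, and it is trivial otherwise. ∎

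Fix $W$, $\gamma$ and $M$. Take $s=5\varepsilon$ for each $k$ with $w_k>0$, with $\varepsilon$ arbitrarily small. Since $p$ and $w$ both sum to one, we obtain
$$\mathbb E\|p-w\|_1\to0\quad\text{as }\pi\to0,\text{ uniformly over problems}.\tag{6}$$

### A.4 The Upper Bound

**Lemma 5.** *Let $c\le\frac12$, $w_k>0$ and $0<b\le1$. For a classifier $f$, put $X=(F(f)-F(p))/Z$ and $\phi=(1-\sqrt{f_k/p_k})_+$. Then*
$$w_k\,\mathbb E\phi^2\le\frac{5\,\nu(p_k<b)}\gamma+\frac{10X}{b^2}.$$

*Proof.* Give the label the index $0$. Thus $\omega_0=\pi$ and $f^0=p^0=e^{(\tilde y)}$, while $\omega_j=q/m$, $f^j=f(v_j)$ and $p^j=p(v_j)$ for $j\ge1$. Let $r^f=\sum_j\omega_jf^j$. For each class $l$, define distributions on $\{0,\dots,m\}$ by
$$\Pi_l(j)=\frac{\omega_jf^j_l}{r^f_l},\qquad Q_l(j)=\frac{\omega_jp^j_l}{r_l}\ \ (l\in S),\qquad Q_l=Q_y\ \ (l\notin S).$$
Here $y\in S$ because $\Delta>0$, and terms with $r^f_l=0$ are omitted. Then
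$$Z\mathcal L_{\rm GJS}=\sum_{j,l}\omega_jf^j_l\log\frac{Q_l(j)}{\omega_j}+\sum_lr^f_l\,D_{\rm KL}(\Pi_l\|Q_l).$$
By (3), the first sum has expectation $-\pi\,\mathbb E\log r_{\tilde y}-q\,\mathbb E\log N$, whatever $f$ is. The second sum vanishes at $f=p$. Hence $ZX\ge\mathbb E[r^f_kD_{\rm KL}(\Pi_k\|Q_k)]$.

Let $z_0=1$ and $z_j=f^j_k/p^j_k$ for $j\ge1$. The inequality $D_{\rm KL}\ge-2\log B\ge1-B^2$, with $B$ as in Lemma 3, gives
$$r^f_kD_{\rm KL}(\Pi_k\|Q_k)\ge r_k\operatorname{Var}_{Q_k}\sqrt z=\frac1{r_k}\sum_{i<j}\omega_i\omega_j\,p^i_kp^j_k\,(\sqrt{z_i}-\sqrt{z_j})^2 .$$
Now $r_k\le1$, and $t\mapsto(1-t)_+$ is 1-Lipschitz with values in $[0,1]$ for $t\ge0$. Put $\varepsilon_0=\nu(p_k<b)$. Keeping only the pairs of views, or only the pairs that contain the label, gives respectively
$$ZX\ge\tfrac12q^2b^2\big(\mathcal E(\phi)-\varepsilon_0\big),\qquad ZX\ge\pi qb\big(\mathbb E[1_k\phi(v_1)^2]-\varepsilon_0\big).$$
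We have $Z=q\tau$, $\tau\le\gamma/2$, $q\ge\frac12$ and $\tau\le2\pi$. It follows that
$$\operatorname{Var}\phi\le\frac{\varepsilon_0}\gamma+\frac{2X}{b^2},\qquad\mathbb E[1_k\phi(v_1)^2]\le\varepsilon_0+\frac{2X}{b^2}.$$
Finally, $w_k(\mathbb E\phi)^2\le2\,\mathbb E[1_k\phi(v_1)^2]+2\operatorname{Var}\phi$. So $w_k\mathbb E\phi^2\le2\,\mathbb E[1_k\phi(v_1)^2]+3\operatorname{Var}\phi$, which proves the claim. ∎

**Proof of Theorem 2.** We may assume $6\varepsilon<\log(1+\Delta)$, since otherwise the bound exceeds one. Put $s=\log(1+\Delta)-\varepsilon$ and $I=\{k:w_k\ge\varepsilon/K\}$. Then $y\in I$, and Lemmas 4 and 5 apply to every $k\in I$.

Suppose that $f_l(v)\ge f_y(v)$ for some $l\ne y$, and let $u=\min_{k\in I}f_k(v)/w_k$. Then
$$1\ge f_y(v)+\sum_{k\in I\setminus\{l\}}f_k(v)\ge u\,(w_y+1-w_l-\varepsilon)\ge u\,(1+\Delta-\varepsilon)\ge ue^{s}.$$
So every misclassified view has $f_k\le w_ke^{-s}$ for some $k\in I$.

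Fix $k\in I$ and let $b=w_ke^{-(s-\varepsilon)}\in[w_k/2,1]$. By Lemma 4,
$$\nu(p_k<b)\le\varepsilon_1:=\frac4\varepsilon\,e^{-\theta(\log(1+\Delta)-6\varepsilon)}.$$
If $f_k\le w_ke^{-s}$ and $p_k\ge b$, then $\phi\ge1-e^{-\varepsilon/2}\ge\varepsilon/3$. Lemma 5 and Markov's inequality give
$$\nu(f_k\le w_ke^{-s})\le\varepsilon_1+\frac9{\varepsilon^2w_k}\Big(\frac{5\varepsilon_1}\gamma+\frac{40X}{w_k^2}\Big)\le\frac{46K\varepsilon_1}{\gamma\varepsilon^3}+\frac{360K^3X}{\varepsilon^5}.$$
Sum over $k\in I$ and average over $y$. The average of $X$ is $R^\eta(f)-R^\eta(f^*_\eta)$. ∎

### A.5 The Lower Bound

**Proof of Theorem 3.** Theorem 2, with $\pi\to0$ and then $\varepsilon\to0$, shows that the lower limit in (a) is at least the stated value. We construct problems that match it.

**Step 1: the construction.** Choose $y\ne k$ with $w_y-w_k=\Delta$, where $w$ is row $y$ of $W$. Since $0<\Delta<1$, we have $0<w_k<1$. All classes have probability $1/K$. Each class other than $y$ has one input and one view, with labels drawn from its row of $W$.

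Put $d=\sqrt\gamma$, $\alpha=(1+d)/2$, $\beta=(1-d)/2$ and $\rho=\beta/\alpha$. Class $y$ has inputs $x_0,\dots,x_{n-1}$, with masses proportional to $\rho^{2i}$, and views $0,\dots,n$. Input $x_i$ produces view $i$ with probability $\alpha$ and view $i+1$ with probability $\beta$.

Fix $i_0$ with $\rho^{2i_0}\le w_k$, and let $n>i_0$. The inputs with $i\ge i_0$ have total mass at most $w_k$. Always label them $k$, and label the remaining inputs so that the overall label distribution is $w$. Note that
$$\nu(i_0)\ge\alpha(1-\rho^2)\rho^{2i_0},\qquad\nu(n)\ge\beta(1-\rho^2)\rho^{2n-2}.\tag{7}$$

**Step 2: the spectral gap.** An interior view $i$ comes from $x_{i-1}$ with probability $\alpha$ and from $x_i$ with probability $\beta$. Let $u$ have increments $D_i=u(i+1)-u(i)$. Then $Pu$ has increments $\alpha E_{i-1}+\beta E_i$, where $E_i=\alpha D_i+\beta D_{i+1}$ for $0\le i\le n-2$ and $E_{-1}=E_{n-1}=0$.

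If $|D_i|\le\rho^{-i}$ for all $i$, then $|E_i|\le2\alpha\rho^{-i}$, and so $|\alpha E_{i-1}+\beta E_i|\le4\alpha\beta\rho^{-i}$. Every nonconstant eigenfunction of the self-adjoint operator $P$ therefore has eigenvalue at most $4\alpha\beta=1-\gamma$. This proves A($\gamma$).

Part (b) follows by taking $n=i_0+1$. View $n$ occurs only with label $k$, so a single-prediction minimizer misclassifies it. We may take $c_0=\nu(n)/K$.

For part (a), fix $\varepsilon>0$ and take $n=\lceil(1+\varepsilon)\,d\log(1+\Delta)/\kappa\rceil$. The implied constants below do not depend on $\pi$ or $n$.

**Step 3: reduction to one coordinate.** Let $p$ be a minimizer and put $t_i=1-p_k(i)$, which lies in $(0,1)$ by Lemma 1. For $i>i_0$, replace $p(i)$ by
$$\frac{t_i}{t_{i_0}}\,p(i_0)+\Big(1-\frac{t_i}{t_{i_0}}\Big)e^{(k)}.\tag{8}$$
This keeps $p_k(i)$ and gives all views $i\ge i_0$ the same conditional distribution on the other classes. Only the inputs $x_i$ with $i\ge i_0$ are affected. Their loss becomes that of the two-class marginals "$k$ versus not $k$", which is no larger by the data processing inequality. So the new function is also a minimizer, and we call it $p$.

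Equation (3) now gives, with $\bar t=\frac1m\sum_jt_{v_j}$,
$$\operatorname{logit}t_i=\mathbb E[\operatorname{logit}(q\bar t\,)\mid v_1=i]\qquad(i>i_0).\tag{9}$$
Since $q<1$, the maximum of $t_i$ over $i\ge i_0$ cannot be attained at any $i>i_0$. By (6) and (7), $p(i_0)\to w$. Thus $t_i<t_{i_0}\le1-w_k/2$ for all $i>i_0$ when $\pi$ is small.

**Step 4: the decay of $t_i$.** Define $T_{i_0}=0$ and
$$T_{i+1}-T_i=\frac1d-\Big(\frac1d-\frac1\alpha\Big)\rho^{2(n-1-i)}\in(0,1/d]\qquad(i_0\le i<n).$$
At interior views, $P$ steps down with probability $\alpha^2$ and up with probability $\beta^2$. At $n$, it steps down with probability $\alpha$. Using $\alpha^2-\beta^2=d$, we get $T-PT=1$ on $\{i_0+1,\dots,n\}$. Also, $T_n=n/d-O(1)$.

Let $\zeta=\min_{j>i_0}\log(t_{i_0}/t_j)/T_j>0$, attained at $j=i$. We claim that $\zeta\ge\kappa-O(\pi^2)$. To prove this, we may assume $\zeta\le\kappa$.

By the choice of $i$, we have $t_j\le t_ie^{-\zeta(T_j-T_i)}$ for all $j\ge i_0$. Given $v_1=i$, all views are within distance one of $i$. Hence $q\bar t\le t_ie^\xi$, where
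$$\xi=-\tau+\log\Big(\frac1m\sum_je^{-\zeta(T_{v_j}-T_i)}\Big)=-\tau-\frac\zeta m\sum_j(T_{v_j}-T_i)+O(\pi^2).$$
It follows that $\xi=O(\pi)$ and
$$\mathbb E[\xi\mid v_1=i]=\frac{m-1}m(\zeta-\kappa)+O(\pi^2).$$
Uniformly for $0<t\le1-w_k/2$, we have $\operatorname{logit}(te^\xi)=\operatorname{logit}t+\xi/(1-t)+O(\xi^2)$. So (9) forces $\mathbb E[\xi\mid v_1=i]\ge-O(\pi^2)$, which proves the claim.

**Step 5: the last view is misclassified.** By Step 4,
$$t_n/t_{i_0}\le e^{-\zeta T_n}\le(1+\Delta)^{-1-\varepsilon}+o(1).$$
By (8) and $p(i_0)\to w$,
$$p_k(n)-p_y(n)=1-\frac{t_n}{t_{i_0}}\big(1+\Delta+o(1)\big),$$
which is positive for small $\pi$. Since $\log(1/\rho)=2\operatorname{artanh}d$, equation (7) gives
$$\operatorname{Err}(\pi)\ge\frac{\nu(n)}K\ge C\exp\Big(-\frac{(1+\varepsilon)\,G(\gamma)\log(1+\Delta)}\kappa\Big),$$
with $C>0$ independent of $\pi$. Finally, $\kappa/\pi\to(M-1)/(M-2)$, and $\varepsilon$ is arbitrary. ∎

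### A.6 The Remaining Propositions

**Proof of Proposition 2.** The classifier that equals $e^{(y)}$ on each $V_y$ shows that $R(f^*)=0$. Work within class $y$. Comparison with the constant prediction $w$ gives $R^\eta(p)\le\mathbb E\,\ell(w_{\tilde y})$. By (1),
$$R(p)=R^\eta(p)+\mathbb E[\ell(\bar p_y)-\ell(\bar p_{\tilde y})]\le\mathbb E[-\log p_y]+\mathbb E[\ell(w_{\tilde y})-\ell(\bar p_{\tilde y})].$$
The first term on the right is at most $\log(1/w_y)+o(1)$ by Lemma 4. Convexity and $|\ell'(t)|\le1/t$ give $\ell(w_k)-\ell(t)\le|t-w_k|/w_k$ whenever $w_k>0$. So the second term is at most $o(1)$ by (6).

Conversely, $R(p)\ge\ell(\mathbb Ep_y)$, which tends to $\log(1/w_y)$ by (6). All these estimates are uniform over problems. ∎

**Proof of Proposition 3.** Apply Lemma 2 with $k=y$, and put $\eta'=\eta/(1-\eta)$. Then (4) gives $\mu\le\eta'(1+c)+\sqrt{c\eta'\mu}$, and hence $\mu\le\bar\mu$.

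For $t\ge0$, let $g=(h-t)_+$, $\psi(t)=\mathbb Eg$ and $\chi(t)=\nu(h>t)$. Then $\psi(0)=\mu$, and $\psi'=-\chi$ almost everywhere. As long as $\psi>0$, Cauchy–Schwarz and Lemma 2 give
$$\psi^2(1/\chi-1)\le\operatorname{Var}g\le\mathcal E(g)/\gamma\le c\psi .$$
Thus $\chi\ge\psi/(\psi+c)$, that is, $(\psi+c\log\psi)'\le-1$. Integrating gives $\psi(t)\le\mu e^{(\mu-t)/c}$.

A misclassified view has $h\ge\log2$. By Markov's inequality,
$$\nu(h\ge\log2)\le\frac{\psi(\log2-c)}c\le\frac{e\bar\mu}c\,e^{-(\log2-\bar\mu)/c}.$$
Averaging over $y$ completes the proof. ∎
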